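# SHARP OVERSHOOT BOUNDS OF SGD WITH MOMENTUM IN UNBOUNDED DOMAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a convex problem with unbounded domain, stochastic gradient descent (SGD) is known to remain in a ball with high probability. We ask whether it also remains near its initial sublevel set, and how momentum changes the answer. Call $\max_{t\le T}f(x_t)-f(x_1)$ the *overshoot* of a run. For $G$-Lipschitz objectives, noise bounded by $M\le G$, learning rate $\eta$ and momentum $\beta_t$, we prove that the worst-case overshoot at confidence $1-\delta$ has order
$$\eta\big(G^2\log(1+R)+M^2\log(N/\delta)\big),$$
where $N$ is the $\ell^1$ norm and $R$ is the weak $\ell^1$ norm of the sequence $(1-\beta_t)_{t<T}$. The upper and lower bounds match for every schedule in a class containing plain SGD, the heavy-ball method and $\beta_t=t/(t+1)$. As a by-product, the factor $\log T\cdot\log(1/\delta)$ in dimension-free last-iterate bounds improves to $\log T+\log(1/\delta)$.

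## 1 INTRODUCTION

Many analyses of SGD need to know where the iterates go. Anonymous (n.d., Theorems 5.5 and 7.4) shows that with $\eta\lesssim1/\sqrt T$, both SGD and one version of SGD with momentum (mSGD) stay within distance $\|x_1-x^*\|+\mathcal O(\sqrt{\log(T/\delta)})$ of a solution $x^*$. Such a ball contains points that are far worse than the initialization. A descent method never visits them, because it never leaves its initial sublevel set.

We study how much of this stronger confinement survives noise, nonsmoothness and inertia. The quantity of interest is
$$\Omega_T:=\max_{t\in[T]}f(x_t)-f(x_1),$$
the height of the largest loss spike above the starting value. The role of momentum is not obvious: it averages the noise, but it also carries the iterate uphill. Our results are as follows.

- For plain SGD we bound $\Omega_T$ with explicit constants (Theorem 5.2). The square roots of the nonsmoothness cost and the noise cost add. This form, constants included, is attained in a small-noise regime (Theorem 8.3).
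- For mSGD with any nondecreasing momentum schedule, the horizon $T$ is replaced by $N=\sum_t(1-\beta_t)$ (Theorem 6.3). For regular schedules we determine the worst case up to absolute constants (Corollary 8.2). The table gives three examples.
- We deduce last-iterate bounds in which $\log T$ and $\log(1/\delta)$ add, and an overshoot bound for smooth objectives (Section 7).

| Momentum | Order of the worst-case $\Omega_T/\eta$ |
|---|---|
| none | $G^2\log T+M^2\log(T/\delta)$ |
| constant $\beta$ | $G^2\log((1-\beta)T)+M^2\log((1-\beta)T/\delta)$ |
| $\beta_t=t/(t+1)$ | $G^2+M^2\log(\log(T)/\delta)$ |

The main upper bounds hold for every $\eta>0$ and involve neither the dimension nor the distance to a solution. A solution need not exist. The main tool is a potential with two moving reference points, which controls an entire time window at once.

## 2 Related work

High probability bounds without a bounded domain are given by Anonymous (n.d.) and Liu et al. (2023). The closest results on individual function values concern the last iterate (Shamir & Zhang, 2013). The dimension-free high probability bounds of Harvey et al. (2019) and Liu & Zhou (2024) contain the product $\log T\cdot\log(1/\delta)$. A union bound over estimates of that form gives an overshoot of order $\eta\log T\log(T/\delta)$. For convex Lipschitz sample losses, Cesari & Colomboni (2026) replace the product by the dimension-dependent factor $d^2+d^{3/2}\log(ed/\delta)$.

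The case with neither noise nor momentum is understood. Zamani & Glineur (2025) identify the sharp term $\frac14\eta G^2\log T$, and Beretta et al. (2026) show that the last iterate exceeds the best one by at most $d\eta G^2$. With momentum, the schedule $\beta_t=t/(t+1)$ removes the logarithm at a fixed time (Nesterov & Shikhman, 2015; Cutkosky, 2019; Anonymous, n.d.), whereas no fixed $\beta$ does (Li et al., 2022). We know of no earlier work that determines the maximum over the trajectory as a function of the schedule.

We borrow several ideas. Comparison with a moving average of past iterates is due to Zamani & Glineur (2025). Davis & Drusvyatskiy (2019) use a Moreau envelope with fixed parameter as a potential. Absorbing a martingale's variance into a negative drift follows Harvey et al. (2019) and Liu et al. (2023). Two of our lower bounds adapt the hard function of Harvey et al. (2019), which Li et al. (2022) carried over to fixed momentum.

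**Notations** We write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{i\in[n]}1/i$. Norms are Euclidean, $e_j$ is the $j$th basis vector, and $x[j]$ is the $j$th coordinate of $x$.

## 3 Preliminaries

Let $f:\mathbb R^d\to\mathbb R$ be convex, let $\mathcal X$ be nonempty, closed and convex, and let $T\ge2$. The problem is
$$\min_{x\in\mathcal X}f(x).\tag{P}$$
Unless stated otherwise, $f$ is $G$-Lipschitz. We use the moving-average form of mSGD, as in Anonymous (n.d., Algorithm 2).

> **Algorithm 1** mSGD
>
> **Input:** $x_1=z_1\in\mathcal X$, $\eta>0$, and a deterministic schedule $\lambda_1,\dots,\lambda_{T-1}\ge0$.
>
> **for** $t=1,\dots,T-1$ **do**
>
> $\quad z_{t+1}=\Pi_{\mathcal X}\big(z_t-\eta(g_t+\xi_t)\big)$, where $g_t\in\partial f(x_t)$
>
> $\quad x_{t+1}=(\lambda_tx_t+z_{t+1})/(\lambda_t+1)$

Put $m_t=1+\lambda_t$ and $\beta_t=\lambda_t/m_t$. The choice $\lambda_t\equiv0$ is projected SGD. For $\mathcal X=\mathbb R^d$, a constant schedule is the heavy-ball method with momentum $\beta$ and step $\eta(1-\beta)$. The following assumption is in force throughout.

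**Assumption 3.1.** *There are $M>0$ and a filtration $(\mathcal F_t)$ such that $g_t$ is $\mathcal F_{t-1}$-measurable, $\xi_t$ is $\mathcal F_t$-measurable, $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$, and $\|\xi_t\|\le M$ almost surely.*

A schedule is *monotone* if it is nondecreasing, and *regular* if $0\le\lambda_{t+1}-\lambda_t\le1$ for all $t$. Define
$$N=\sum_{t=1}^{T-1}\frac1{m_t},\qquad R=\max_{t\in[T-1]}\frac t{m_t},\qquad
\Lambda=\begin{cases}\log(1+11R)&\text{for regular schedules,}\\ \log(1+N)&\text{otherwise.}\end{cases}$$
Monotone schedules satisfy $R\le N$. The upper bounds need only one standard concentration inequality.

**Lemma 3.2.** *Let each $q_t$ be an $\mathcal F_{t-1}$-measurable vector, and let $\theta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t$,*
$$\sum_{i=1}^t\Big(\langle\xi_i,q_i\rangle-\frac{\|q_i\|^2}{2\theta}\Big)\le\theta M^2\log(1/\delta).$$

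## 4 Classic trajectory analysis

We first recall the usual one-step estimate and see where it falls short. Set $x_0=x_1$, $\lambda_0=\lambda_1$ and $\lambda_T=\lambda_{T-1}$, and define $z_{T+1}$ by one extra step with $\xi_T=0$. Since $z_t=x_t+\lambda_{t-1}(x_t-x_{t-1})$, convexity gives
$$\langle g_t,z_t-v\rangle\ge f(x_t)-f(v)+\lambda_{t-1}\big(f(x_t)-f(x_{t-1})\big).$$
The projection is nonexpansive, so for all $v\in\mathcal X$ and $t\in[T]$,
$$\begin{aligned}
&\tfrac12\|z_{t+1}-v\|^2+\eta\big(f(x_t)-f(v)\big)+\eta\lambda_{t-1}\big(f(x_t)-f(x_{t-1})\big)\\
&\qquad\le\tfrac12\|z_t-v\|^2-\eta\langle\xi_t,z_t-v\rangle+\eta^2(G^2+M^2).
\end{aligned}\tag{1}$$
For a constant schedule $\lambda>0$, there are two evident choices of $v$.

- With $v=x_1$, summing (1) bounds a time average of $f(x_t)-f(x_1)$. An average can hide short spikes.
- With $v=x_t$, (1) says that the energy $f(x_t)+\|z_{t+1}-x_t\|^2/(2\eta\lambda)$ grows by at most $\eta(G^2+M^2)/\lambda$ per step, plus a martingale increment. This controls every iterate, but the total is at least linear in $N$.

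Section 6 combines a moving version of the first choice with the second.

**Remark 4.1.** A sharp fixed-time bound would not suffice. A union bound over all iterations costs $\eta M^2\log T$, while the correct cost for $\lambda_t=t$ is $\eta M^2\log\log T$.

**Remark 4.2.** Monotonicity cannot be dropped. Take $f(x)=G|x|$, $\mathcal X=\mathbb R$, $x_1=\eta G$ and no noise. Let $\lambda_t=T^2$ for $t<T-1$ and $\lambda_{T-1}=0$, so that $N\le2$. The iterates $x_1,\dots,x_{T-1}$ move by at most $\eta G/2$ in total and stay positive. Hence $x_T=z_T=\eta G(2-T)$ and $\Omega_T\ge\eta G^2(T-3)$.

## 5 High probability overshoot bound of SGD

This section treats $\lambda_t\equiv0$. Proofs for this and later sections are in the Appendix. We track a Moreau envelope of $f$ whose parameter shrinks by $c\eta$ per step. Shrinking faster lowers the cost of nonsmoothness, but leaves less drift to absorb the noise.

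**Proposition 5.1.** *Let $\lambda_t\equiv0$. Fix $n\in[T]$, $u\in\mathcal X$ and $c\in(0,2)$. With probability at least $1-\delta$,*
$$f(x_n)-f(u)\le\frac{\|x_1-u\|^2}{2c\eta n}+\eta G^2+\frac{\eta(G+M)^2H_n}{2c}+\frac{\eta M^2\log(1/\delta)}{2-c}.$$

Taking $u=x_1$ and optimizing $c$ gives the overshoot bound.

**Theorem 5.2.** *Let $\lambda_t\equiv0$. With probability at least $1-\delta$,*
$$\Omega_T\le\eta G^2+\frac\eta4\Big((G+M)\sqrt{H_T}+M\sqrt{2\log(T/\delta)}\Big)^2.$$

For $\eta=1/\sqrt T$, the entire run therefore lies in the sublevel set of height $f(x_1)+\mathcal O(\log(T/\delta)/\sqrt T)$.

## 6 High probability overshoot bound of SGD with momentum

With momentum, the step is applied to $z_t$ while the subgradient is taken at $x_t$, so the preceding argument does not apply. We instead sum (1) with deterministic weights, constructed backward from a terminal time $n$.

**Lemma 6.1.** *Let the schedule be monotone, and fix $n\in[T]$ and $\kappa\in[1,4/3]$. Put $d_t=\min\{1,m_t-m_{t-1}\}$. There are numbers $0<k_0<\dots<k_n=\kappa$ such that, for $t\in[n]$,*
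$$k_t-1=(1+b_t)(k_{t-1}-1)+a_t,\qquad a_t:=\frac{k_{t-1}}{8m_{t-1}},\quad b_t:=\Big(1-\frac{d_t}8\Big)a_t.\tag{2}$$
*With $a_0:=a_1$, they satisfy:*

1. $a_t\le1/(6m_{t-1})$ *and* $k_t-k_{t-1}\le2/(9m_{t-1})$;
2. $a_t(1-a_t)\le a_{t-1}$;
3. $\sum_{t=1}^na_t\le\frac43\Lambda$;
4. *if $m_t\equiv m$, then $k_0\le32m/(3n)$.*

Given $u\in\mathcal X$, set $u_0=u$, $U_0=f(u)$ and
$$u_t=\frac{u_{t-1}+b_tx_t}{1+b_t},\qquad U_t=\frac{U_{t-1}+b_tf(x_t)}{1+b_t}.$$
Then $u_t\in\mathcal X$, and $f(u_t)\le U_t$ by convexity. Applying (1) at both $u_t$ and $x_t$ yields the key estimate.

**Proposition 6.2.** *In the setting of Lemma 6.1, with probability at least $1-\delta$, every $t\in[n]$ satisfies*
$$\begin{aligned}
f(x_t)+(k_t-1)\big(f(x_t)-U_t\big)\le{}&f(u)+k_0\big(f(x_1)-f(u)\big)+\frac{a_0\|x_1-u\|^2}{2\eta}\\
&+32\eta(G^2+M^2)\Lambda+7\eta M^2\log(1/\delta).
\end{aligned}$$

We allow $k_t$ to exceed $1$ for the following reason. If $u=x_1$, then $U_t$ is an average of values already visited, so $f(x_t)\ge U_t$ at the highest point of the run. One application of the proposition thus covers the whole window in which $k_t\ge1$. At most $1+N$ windows are needed.

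**Theorem 6.3.** *For every monotone schedule and every $\eta>0$, with probability at least $1-\delta$,*
$$\Omega_T\le32\eta(G^2+M^2)\Lambda+7\eta M^2\log\frac{1+N}{\delta}.$$

**Remark 6.1.** The proof uses $G$ only in pathwise estimates, through $\|g_t\|\le G$. Theorem 6.3 therefore holds for any convex $f$, with $G$ replaced by the random number $\max_{t\in[T]}\|g_t\|$.

## 7 Extensions

In this section (P) has a solution $x^*$. We write $f^*=f(x^*)$, $D=\|x_1-x^*\|$ and $\Delta=f(x_1)-f^*$.

### 7.1 Convergence of the last iterate

Choosing $u=x^*$ turns our estimates into error bounds.

**Corollary 7.1.** *For SGD, with probability at least $1-\delta$,*
$$f(x_T)-f^*\le\frac{D^2}{2\eta T}+\eta G^2+\frac\eta2(G+M)^2H_T+\eta M^2\log(1/\delta).$$
*For mSGD with constant momentum $\beta\in[0,1)$, with probability at least $1-\delta$,*
$$f(x_T)-f^*\le\frac{2D^2}{3\eta T}+\frac{11\Delta}{(1-\beta)T}+32\eta(G^2+M^2)\log\big(1+11(1-\beta)T\big)+7\eta M^2\log(1/\delta).$$

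For $\eta=1/\sqrt T$ and fixed $\beta$, both bounds are $\mathcal O((\log T+\log(1/\delta))/\sqrt T)$, uniformly in the dimension and the domain.

### 7.2 Smooth objectives

A smooth function has bounded gradients on its sublevel sets. Remark 6.1 then lets us remove the Lipschitz assumption.

**Corollary 7.2.** *Let $f$ be convex and $L$-smooth on $\mathbb R^d$, let the schedule be monotone, and suppose $256\eta L\Lambda\le1$. With probability at least $1-\delta$,*
$$\Omega_T\le64\eta\big(4L\Delta+2\|\nabla f(x^*)\|^2+M^2\big)\Lambda+14\eta M^2\log\frac{1+N}\delta.$$

## 8 Worst-case study

We now show that both terms of the upper bound are necessary for each regular schedule. An *instance* consists of a dimension, a convex $G$-Lipschitz function, a subgradient selection, and noise satisfying Assumption 3.1. All our instances have $\mathcal X=\mathbb R^d$ and start at a minimizer.

**Theorem 8.1.** *Fix $T$, $\eta$, $G$, $M$ and a regular schedule.*

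*(a) There is a noiseless instance with $\Omega_T\ge\frac1{16}\eta G^2\log(1+R)$.*

*(b) Suppose $M\le G$, $N\ge4$ and $e^{-T}\le\delta\le e^{-5}$. There is an instance on which $\Omega_T\ge2^{-12}\eta M^2\log(N/\delta)$ with probability greater than $\delta$.*

Since $R\le N$ and $\log(1+11R)\le11\log(1+R)$, Theorems 6.3 and 8.1 together answer our question.

**Corollary 8.2.** *Under the conditions of Theorem 8.1(b), the supremum over instances of the $(1-\delta)$-quantile of $\Omega_T$ lies between two absolute positive multiples of*
$$\eta\big(G^2\log(1+R)+M^2\log(N/\delta)\big).$$

The cross term in Theorem 5.2 is also real. We prove this when the noise and the failure probability are both small.

**Theorem 8.3.** *Let $\lambda_t\equiv0$ and fix $s>0$. Let $M=G/\log^2T$, and define $\delta$ by $M\sqrt{2\log(1/\delta)}=sG\sqrt{\log T}$. As $T\to\infty$, the supremum over instances of the $(1-\delta)$-quantile of $\Omega_T$ is*
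$$\Big(\frac{(1+s)^2}4+o(1)\Big)\eta G^2\log T.$$

## 9 Conclusion

SGD exceeds its initial objective value by at most the learning rate times a logarithm, and the momentum schedule determines the argument of that logarithm. Nonsmoothness contributes through the weak $\ell^1$ norm of $(1-\beta_t)$, and noise contributes through its $\ell^1$ norm.

Two questions remain. Our lower bounds use growing dimension and time-dependent noise, so fixed dimension or identically distributed noise may permit smaller overshoots. We have also not determined the leading constant when $M$ is comparable to $G$, even without momentum.

## REFERENCES

Anonymous. High probability error bounds of SGD in unbounded domain. Manuscript under double-blind review, n.d.

G. Beretta, T. Cesari, R. Colomboni, and A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.

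T. Cesari and R. Colomboni. Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644, 2026.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. In *ICML*, 2019.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, 2019.

X. Li, M. Liu, and F. Orabona. On the last iterate convergence of momentum methods. In *ALT*, 2022.

Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. High probability convergence of stochastic gradient methods. In *ICML*, 2023.

Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In *ICLR*, 2024.

Y. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 2015.

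O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 2013.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *SIAM Journal on Optimization*, 2025.

# APPENDIX

## A Facts and lemmas

**Proof of Lemma 3.2.** Hoeffding's lemma gives $\mathbb E[e^{s\langle\xi_t,q_t\rangle}\mid\mathcal F_{t-1}]\le e^{s^2M^2\|q_t\|^2/2}$. For $s=1/(\theta M^2)$, the exponential of $s$ times the sum in the lemma is therefore a nonnegative supermartingale starting at $1$. Apply Ville's maximal inequality. □

**Fact A.1.** *A sum $S$ of $q$ independent uniform signs satisfies $\Pr[S\ge\sqrt q/2]\ge3/32\ge e^{-3}$.*

This follows from symmetry and the Paley–Zygmund inequality for $S^2$, since $\mathbb ES^4\le3q^2$.

**Fact A.2.** *For probability measures $\mathbb P,\mathbb Q$ and an event $\mathcal E$, we have $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$.*

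This follows from the data processing inequality applied to the indicator of $\mathcal E$.

## B Proofs for Section 5

**Proof of Proposition 5.1.** Define
$$\varphi_\mu(x)=\min_{y\in\mathcal X}\Big\{f(y)+\frac{\|y-x\|^2}{2\mu}\Big\},\qquad\mu_t=c\eta(n-t+1).$$
Fix $t<n$ and write $\mu=\mu_{t+1}$. Let $v$ attain $\varphi_\mu(x_t)$, and put $p_t=(x_t-v)/\mu$. This vector is $\mathcal F_{t-1}$-measurable. Optimality of $v$ gives
$$f(y)\ge f(v)+\langle p_t,y-v\rangle\qquad\text{for all }y\in\mathcal X.\tag{3}$$
In particular $\langle g_t,x_t-v\rangle\ge f(x_t)-f(v)\ge\mu\|p_t\|^2$, so $\langle g_t,p_t\rangle\ge\|p_t\|^2$. Using $v$ as a candidate at $x_{t+1}$, together with nonexpansiveness of the projection,
$$\varphi_\mu(x_{t+1})\le f(v)+\frac\mu2\|p_t\|^2-\eta\|p_t\|^2-\eta\langle\xi_t,p_t\rangle+\frac{\eta^2(G+M)^2}{2\mu}.$$
Inserting (3) into the definition of $\varphi_{\mu_t}(x_t)$ and minimizing over all $y\in\mathbb R^d$ gives
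$$\varphi_{\mu_t}(x_t)\ge f(v)+\Big(\mu-\frac{\mu_t}2\Big)\|p_t\|^2=f(v)+\frac{\mu-c\eta}2\|p_t\|^2.$$
Subtracting,
$$\varphi_{\mu_{t+1}}(x_{t+1})-\varphi_{\mu_t}(x_t)\le-\eta\langle\xi_t,p_t\rangle-\frac{(2-c)\eta}2\|p_t\|^2+\frac{\eta(G+M)^2}{2c(n-t)}.$$
Sum over $t<n$, and apply Lemma 3.2 with $q_t=-\eta p_t$ and $\theta=\eta/(2-c)$. To finish, note that $\varphi_{\mu_1}(x_1)\le f(u)+\|x_1-u\|^2/(2c\eta n)$, and that Lipschitz continuity gives $\varphi_{\mu_n}(x_n)\ge f(x_n)-c\eta G^2/2\ge f(x_n)-\eta G^2$. □

**Proof of Theorem 5.2.** Apply Proposition 5.1 for each $n\in[T]$, with $u=x_1$ and failure probability $\delta/T$. Put $A=(G+M)^2H_T/2$ and $B=M^2\log(T/\delta)$. The choice $c=2\sqrt A/(\sqrt A+\sqrt B)$ gives $A/c+B/(2-c)=(\sqrt A+\sqrt B)^2/2$, which is the stated bound. □

## C Proofs for Section 6

**Proof of Lemma 6.1.** With $\rho_t=1-d_t/8\in[7/8,1]$, equation (2) reads
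$$k_t=k_{t-1}+\frac{k_{t-1}}{8m_{t-1}}\big(1-\rho_t+\rho_tk_{t-1}\big).$$
As a function of $k_{t-1}\ge0$, the right side is continuous and increasing, vanishes at $0$, and exceeds $k_{t-1}$ elsewhere. So each $k_t>0$ determines a unique $k_{t-1}\in(0,k_t)$. All these numbers are at most $4/3$. This gives $a_t\le1/(6m_{t-1})$ and $k_t-k_{t-1}\le\frac43a_t$, proving item 1.

Dividing the recursion by $k_{t-1}$,
$$\frac{k_t}{k_{t-1}}=1+b_t+\frac{d_t}{64m_{t-1}}.\tag{4}$$
The right side is at most $(1+a_t)m_t/m_{t-1}$, so $a_{t+1}\le a_t+a_t^2$ for $1\le t<n$. If $a_{t+1}\ge a_t$, this implies $a_{t+1}-a_{t+1}^2\le a_t$. Otherwise the same inequality is trivial. Together with $a_0=a_1$, this proves item 2.

Let $\gamma=1/80$ for a regular schedule and $\gamma=0$ otherwise. We claim that
$$\frac{k_t}{k_{t-1}}\ge\Big(1+\frac78a_t\Big)\Big(\frac{m_t}{m_{t-1}}\Big)^\gamma.\tag{5}$$
For $\gamma=0$ this is immediate from (4). For a regular schedule it follows from (4), the inequality $(m_t/m_{t-1})^\gamma\le1+d_t/(80m_{t-1})$, and $1+\frac78a_t\le\frac54$.

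Define
$$y_t=\frac{(m_t/m_n)^\gamma}{k_t},\qquad\omega_t=a_ty_{t-1}=\frac{(m_{t-1}/m_n)^\gamma}{8m_{t-1}}.$$
By (5) and $a_t\le1/6$,
$$y_t\le\frac{y_{t-1}}{1+\frac78a_t}\le\Big(1-\frac34a_t\Big)y_{t-1}=y_{t-1}-\frac34\omega_t.$$
Since $y_n\ge3/4$, we obtain
$$y_{t-1}\ge\frac34\Big(1+\sum_{i=t}^n\omega_i\Big).\tag{6}$$
For a constant schedule, (6) at $t=1$ proves item 4. In general, (6) and the inequality $\omega/(S+\omega)\le\log((S+\omega)/S)$ give
$$\sum_{t=1}^na_t\le\frac43\sum_{t=1}^n\frac{\omega_t}{1+\sum_{i=t}^n\omega_i}\le\frac43\log\Big(1+\sum_{t=1}^n\omega_t\Big).$$
If $\gamma=0$, then $\sum_t\omega_t\le N/4$. If $\gamma=1/80$, we use $1/m_0\le R$, $m_t\ge t/R$ for $1\le t<n$, and $m_n\ge(n-1)/R$. These give
$$8\sum_{t=1}^n\omega_t\le R+R\sum_{t=1}^{n-1}\frac{t^{\gamma-1}}{(n-1)^\gamma}\le R+\frac R\gamma=81R.$$
This proves item 3. □

**Proof of Proposition 6.2.** Replacing $(f,\xi_t,G,M)$ by $(\eta f,\eta\xi_t,\eta G,\eta M)$, we may assume $\eta=1$. Write $F_t=f(x_t)$, and for $0\le t\le n$ define
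$$E_t=\tfrac12\|z_{t+1}-u_t\|^2+\tfrac72\|z_{t+1}-x_t\|^2,\qquad\Phi_t=F_t+(k_t-1)(F_t-U_t).$$
The potential is $\Phi_t+a_tE_t$. Fix $t\in[n]$, abbreviate $a=a_t$, $b=b_t$, $m=m_{t-1}$, and put
$$Y=z_t-u_t,\quad w=z_t-x_t,\quad P=z_t-u_{t-1},\quad Q=z_t-x_{t-1},\quad p_t=Y+7w.$$
These vectors are $\mathcal F_{t-1}$-measurable, and they satisfy
$$P=Y+b(Y-w),\qquad Q=m(x_t-x_{t-1}),\qquad w=(1-1/m)Q,\qquad2E_{t-1}=\|P\|^2+7\|Q\|^2.$$

*Step 1: two reference points.* Take (1) at $v=u_t$, and add seven times (1) at $v=x_t$. Then add eight times the inequality
$$F_t-F_{t-1}\le\langle g_t,x_t-x_{t-1}\rangle\le G\|Q\|/m.$$
Since $f(u_t)\le U_t$, the result is
$$E_t+F_t-U_t+8m(F_t-F_{t-1})\le\tfrac12\|Y\|^2+\tfrac72\|w\|^2+\frac{8G\|Q\|}m-\langle\xi_t,p_t\rangle+8(G^2+M^2).\tag{7}$$

*Step 2: negative drift.* We have $2\langle Y,w\rangle\le\|Y\|^2/4+4\|w\|^2$ and $7a/8\le b\le a$. Hence
$$\|P\|^2\ge\|Y\|^2+2b\langle Y,Y-w\rangle\ge\big(1+\tfrac32a\big)\|Y\|^2-4a\|w\|^2.$$
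As $a\le1/6$ and $\|w\|\le\|Q\|$, it follows that
$$(1-a)\|P\|^2\ge(1+a/4)\|Y\|^2-4a\|Q\|^2.$$
Also $\|w\|^2\le(1-1/m)\|Q\|^2$ and $16G\|Q\|/m\le2\|Q\|^2/m+32G^2$. Combining these three estimates,
$$\begin{aligned}
2(1-a)E_{t-1}+32G^2-\|Y\|^2-7\|w\|^2-\frac{16G\|Q\|}m
&\ge\frac a4\|Y\|^2+\Big(\frac5m-11a\Big)\|Q\|^2\\
&\overset{\text{(i)}}\ge a\Big(\frac14\|Y\|^2+19\|w\|^2\Big)\overset{\text{(ii)}}\ge\frac a7\|p_t\|^2.
\end{aligned}$$
Here (i) uses $1/m\ge6a$, and (ii) is the Cauchy–Schwarz inequality with $4+49/19\le7$. Insert this into (7), multiply by $a_t$, and use item 2 of Lemma 6.1:
$$\begin{aligned}
&a_tE_t-a_{t-1}E_{t-1}+a_t(F_t-U_t)+k_{t-1}(F_t-F_{t-1})\\
&\qquad\le-a_t\langle\xi_t,p_t\rangle-\frac{a_t^2\|p_t\|^2}{14}+24a_t(G^2+M^2).
\end{aligned}\tag{8}$$

*Step 3: telescoping.* Since $F_t-U_{t-1}=(1+b_t)(F_t-U_t)$, equation (2) gives
$$\begin{aligned}
\Phi_t-\Phi_{t-1}&=k_{t-1}(F_t-F_{t-1})+(k_t-1)(F_t-U_t)-(k_{t-1}-1)(F_t-U_{t-1})\\
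&=k_{t-1}(F_t-F_{t-1})+a_t(F_t-U_t).
\end{aligned}$$
The left side of (8) is therefore the increment of the potential. Sum (8) up to time $t$. Apply Lemma 3.2 with $q_i=-a_ip_i$ and $\theta=7$, and bound $\sum_ia_i$ by item 3 of Lemma 6.1. The claim follows from $E_t\ge0$, $E_0=\frac12\|x_1-u\|^2$ and $\Phi_0=f(u)+k_0(f(x_1)-f(u))$. □

**Proof of Theorem 6.3.** For a terminal time $n$, take the weights of Lemma 6.1 with $\kappa=4/3$. The window $\{t\in[n]:k_t\ge1\}$ has the form $\{n'+1,\dots,n\}$ with $0\le n'<n$. If $n'\ge1$, then $k_{n'}<1$, and item 1 gives
$$\frac13<k_n-k_{n'}\le\frac29\sum_{t=n'}^{n-1}\frac1{m_t}.$$
Start at $n=T$, and repeat the construction with $n'$ in place of $n$ until $n'=0$. This partitions $[T]$ into deterministic windows. The index ranges in the displayed sums are disjoint subsets of $[T-1]$, so there are at most $1+2N/3$ windows.

Apply Proposition 6.2 to each terminal time, with $u=x_1$ and failure probability $\delta/(1+N)$. With probability at least $1-\delta$, all its conclusions hold. Let $t$ maximize $f(x_t)$ over $[T]$, and use the weights of the window containing $t$. Then $k_t\ge1$. Moreover $U_t\le f(x_t)$, because $U_t$ is a convex combination of $f(x_1),\dots,f(x_t)$. The left side in Proposition 6.2 is thus at least $f(x_t)$, which proves the theorem. □

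## D Proofs for Section 7

**Proof of Corollary 7.1.** The first bound is Proposition 5.1 with $n=T$, $u=x^*$ and $c=1$. For the second, use Proposition 6.2 with $t=n=T$, $u=x^*$ and $\kappa=1$. Item 4 of Lemma 6.1 gives $k_0\le11/((1-\beta)T)$ and $a_0\le4/(3T)$. Finally, $R\le(1-\beta)T$. □

**Proof of Corollary 7.2.** For $x\in\mathcal X$, smoothness, convexity and optimality of $x^*$ give $\|\nabla f(x)-\nabla f(x^*)\|^2\le2L(f(x)-f^*)$. Therefore
$$\max_{t\in[T]}\|g_t\|^2\le4L(\Delta+\Omega_T)+2\|\nabla f(x^*)\|^2.$$
Insert this into Theorem 6.3, using Remark 6.1. The coefficient of $\Omega_T$ on the right is $128\eta L\Lambda\le1/2$, and rearranging gives the claim. □

## E Proofs for Section 8

Two of the proofs use the following function, adapted from Harvey et al. (2019). Given $b,c_1,\dots,c_n>0$, define on $\mathbb R^{n+1}$
$$r_i=\sum_{j<i}c_je_j,\qquad h_i=r_i-be_i,\qquad f(x)=\max\Big\{0,\max_{i\in[n+1]}\langle h_i,x\rangle\Big\}.\tag{9}$$
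Suppose $x$ is nonnegative and supported on the coordinates $j<t$. Then $\langle h_t,x\rangle\ge0$. Also, $\langle h_t-h_i,x\rangle$ is nonnegative for $i<t$ and zero for $i\ge t$. For such $x$ we conclude that
$$h_t\in\partial f(x),\qquad f(x)=\sum_{j<t}c_jx[j].\tag{10}$$
All instances start at $x_1=0$. Their objectives are positively homogeneous, so by rescaling we may take $\eta=1$.

**Proof of Theorem 8.1(a).** Choose $n\in[T-1]$ with $R=n/m_n$. Use (9) with $b=1$ and $c_j=1/(2(n+1-j))$. This function is $\sqrt2$-Lipschitz.

By induction and (10), the oracle may return $g_t=h_t$ for every $t\le n$. Indeed, under these answers, for $t\le n+1$ the point $z_t$ is supported on $j<t$ and
$$z_t[j]=1-c_j(t-1-j)\ge\tfrac12\qquad(j<t).$$
The point $x_t$ is a convex combination of $z_1,\dots,z_t$, so (10) applies to it.

The total weight of $z_{j+1},\dots,z_{n+1}$ in $x_{n+1}$ is $1-\prod_{i=j}^n\beta_i\ge1-e^{-(n+1-j)/m_n}$. Using $1-e^{-y}\ge y/(1+y)$,
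$$f(x_{n+1})\ge\frac14\sum_{k=1}^n\frac{1-e^{-k/m_n}}k\ge\frac14\sum_{k=1}^n\frac1{k+m_n}\ge\frac18\log\Big(1+\frac n{m_n}\Big).$$
Multiplying $f$ by $G/\sqrt2$ multiplies the overshoot by $G^2/2$. □

**Proof of Theorem 8.1(b).** Let $K=\max\{1,\lfloor\frac18\log(N/\delta)\rfloor\}$. The hypotheses imply $T-1\ge N\ge4$ and $6\le\log(N/\delta)\le2(T-1)$. Hence
$$\tfrac1{16}\log(N/\delta)\le K\le\tfrac16\log(N/\delta),\qquad K\le(T-1)/4.$$

*Blocks.* Divide the updates $1,\dots,T-1$ into consecutive blocks. A block starting at update $s$ has length $2n$, where $q=\lceil m_s/K\rceil$ and $n=Kq\in[m_s,m_s+K]$. Let $J$ be the number of complete blocks. Since $m_1\le(T-1)/N\le(T-1)/4$, we have $J\ge1$. Each block, including a final incomplete one, contributes at most $2n/m_s\le4K$ to $N$. Thus $N\le4K(J+1)\le8KJ$.

*Instance.* Let $q_j$ be the value of $q$ for block $j$. On $\mathbb R^J$ define
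$$f(x)=\max_{j\in[J]}\varepsilon_j|x[j]|,\qquad\varepsilon_j=\frac M{8\sqrt{q_j}}\le G.$$
The subgradient is $0$ at the origin. Elsewhere it is $\varepsilon_j\operatorname{sign}(x[j])e_j$ for the first maximizing $j$. During the first half of block $j$, let $\xi_t=-M\sigma_te_j$, where the $\sigma_t$ are independent uniform signs. At all other times let $\xi_t=0$. Coordinate $j$ of both $x_t$ and $z_t$ stays zero until block $j$ begins.

*One block.* Call block $j$ successful if its $n=Kq$ signs sum to at least $K\sqrt q/2$. Applying Fact A.1 to $K$ groups of $q$ signs, this has probability at least $e^{-3K}$. During the block, subgradients move $z_t[j]$ by at most $2n\varepsilon_j=MK\sqrt q/4$. In a successful block, therefore,
$$z_t[j]\ge h:=MK\sqrt q/4\qquad\text{for }s+n\le t\le s+2n.$$
Regularity gives $m_t\le m_s+2n\le3n$ within the block, so $\prod_{t=s+n}^{s+2n-1}\beta_t\le e^{-1/3}\le3/4$. Consequently, either $|x_{s+n}[j]|\ge h/8$, or
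$$x_{s+2n}[j]\ge\frac h4-\frac34\cdot\frac h8\ge\frac h8.$$
In both cases $\Omega_T\ge\varepsilon_jh/8=M^2K/256\ge2^{-12}M^2\log(N/\delta)$.

*All blocks.* The successes are independent, and
$$Je^{-3K}\ge\frac{Ne^{-3K}}{8K}\ge\frac{\delta e^{3K}}{8K}\ge2\delta.$$
So some block succeeds with probability at least $1-e^{-2\delta}>\delta$. □

**Proof of Theorem 8.3.** The upper bound follows from Theorem 5.2. For the lower bound, scale to $G=1$ and fix $\alpha\in(\frac12,\frac{1+s}2)$. It suffices to obtain $f(x_T)\ge(\alpha^2-o(1))\log T$ with probability greater than $\delta$ for all large $T$.

*Instance.* Put $\ell=\lceil M^{-3}\rceil$, and use (9) with
$$n=T-1,\qquad c_j=\frac\alpha{T-j+\ell},\qquad b=\sqrt{1-\alpha^2/\ell}=1-o(1).$$
Then $\|r_t\|^2\le\alpha^2/(T-t+\ell)$, so $f$ is $1$-Lipschitz. Let $\xi_1=0$ and $\xi_t=-M\sigma_tr_t/\|r_t\|$ for $2\le t<T$, where the signs $\sigma_t$ are independent and uniform under $\mathbb P$. At time $t$ the oracle selects $h_t$ whenever it is a subgradient.

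Define $y_1=0$ and $y_{t+1}=y_t-h_t-\xi_t$. The vector $y_t$ is supported on $j<t$, with
$$y_t[j]=b+c_j\sum_{i=j+1}^{t-1}\Big(\frac{M\sigma_i}{\|r_i\|}-1\Big).\tag{11}$$
If all these coordinates are nonnegative, then (10) and induction give $x_t=y_t$ for every $t\in[T]$.

*Change of measure.* Under $\mathbb Q$, let the signs be independent with means $\nu_i=(2-1/\alpha)\|r_i\|/M$. These means are at most $(2\alpha-1)\sqrt M=o(1)$. Hence
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac{1+o(1)}2\sum_i\nu_i^2\le(1+o(1))\frac{(2\alpha-1)^2\log T}{2M^2}.\tag{12}$$
By (11),
$$\mathbb E_{\mathbb Q}\,y_t[j]=b+(\alpha-1)\frac{t-1-j}{T-j+\ell}\ge b-\frac12.$$
The $c_j$ are increasing, so $\|r_i\|^2\ge(i-j)c_j^2$ for $i>j$. The squared coefficients of the signs in (11) therefore sum to at most $M^2H_T$.

Let $\mathcal E$ be the event that every $y_t[j]$ with $j<t\le T$ lies within $(\log T)^{-1/2}$ of its $\mathbb Q$-mean. Hoeffding's inequality gives
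$$\mathbb Q(\mathcal E^c)\le2T^2\exp\Big(-\frac{\log^3T}{2H_T}\Big)=o(1).$$

*Conclusion.* For large $T$, all coordinates in (11) are nonnegative on $\mathcal E$. On that event, uniformly in $j<T$,
$$x_T[j]=\alpha+o(1)-\frac{(\alpha-1)(\ell+1)}{T-j+\ell}.$$
We have $\sum_jc_j=(\alpha+o(1))\log T$ and $\sum_jc_j(\ell+1)/(T-j+\ell)=\mathcal O(1)$. So (10) gives $f(x_T)=(\alpha^2+o(1))\log T$ on $\mathcal E$. Finally, Fact A.2, (12) and $2\alpha-1<s$ imply that, for large $T$,
$$\log\frac1{\mathbb P(\mathcal E)}<\frac{s^2\log T}{2M^2}=\log\frac1\delta.$$
Thus $\mathbb P(\mathcal E)>\delta$. Letting $\alpha\uparrow(1+s)/2$ completes the proof. □
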